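# Covariance and precision matrix estimators that remain admissible under partial inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**
An estimate of the covariance matrix of the multivariate normal distribution is routinely inverted, in full to obtain the precision matrix or in part to obtain a regression. We ask which estimators are admissible, in the mean squared error sense, after all these inversions. The mean is known and the dimension is $p\ge3$. For sample size $n\ge p$ we prove, without assumptions on the form of the estimator, that only two types are possible. One is the linear ridge estimator $aS+T$, with $S$ the sample covariance matrix and $a$ and $T$ non-random. The other is an 'additive' type, modelled on sums of univariate estimators. Both types occur. The same dichotomy holds for $2\le n<p$ among orthogonally equivariant or real analytic functions of $S$. Additive estimators cannot be consistent. Hence, for fixed $p$ and all large $n$, a consistent estimator that is admissible under all partial inversions is a linear ridge estimator. Admissibility for the covariance and precision matrix alone is less restrictive: we construct an infinite-dimensional family of consistent nonlinear estimators with that property.

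**Keywords** Admissibility · Bayesian estimation · Consistency · Mean squared error · Multivariate normal distribution · Sweep operator

## 1 Introduction

Consider independent observations $Y_1,\dots,Y_n$ from $\mathcal N(0_p,\Sigma)$, with precision matrix $\Omega=\Sigma^{-1}$ and sample covariance matrix $S=\frac1n\sum_iY_iY_i^\top$. Unless $n$ is much larger than $p$, the matrix $S$ needs regularization. The regularized estimate is then put to several uses. Its entries estimate covariances, its inverse estimates $\Omega$, and inversion of one of its blocks yields regression coefficients and residual variances. Here we investigate which estimators can serve all these purposes without being uniformly improvable for any of them.

Ridge-type estimators are the usual candidates. Warton (2008) and Ledoit and Wolf (2004) combine $S$ linearly with a target matrix. Van Wieringen and Peeters (2016) put an $\ell_2$ penalty on $\Omega$, and van Wieringen and Leday (2024) put it on $\Sigma$. The latter authors stress that each of these estimators, once inverted, also estimates the other matrix, and they ask which is to be preferred. They compare four estimators through expansions of the mean squared error, Bayesian formulations and simulation.

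We pose their question for all estimators, with admissibility as the criterion. Admissibility is not preserved by reparametrization. Admissible estimators are limits of posterior means, and the inverse of a posterior mean of $\Sigma$ is not the posterior mean of $\Omega$. Each parametrization thus needs its own prior, and these priors must lead to the same fitted distribution for every data set.

Earlier decision-theoretic work, such as Haff (1979, 1991), treats one estimand at a time. Donoho et al. (2018) show that in the spiked model the asymptotically optimal shrinker depends on whether $\Sigma$ or $\Omega$ is estimated. Chen et al. (2025) estimate both matrices jointly by distributionally robust optimization. Closest in spirit are two characterizations of conjugate priors. Diaconis and Ylvisaker (1979) assume a linear posterior mean. Geiger and Heckerman (2002) assume a single prior under which marginal and conditional parameters are independent. We assume neither linearity nor a prior, and we know of no earlier classification of estimators by simultaneous admissibility.

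In this work we first define the partial inverses, which interpolate between $\Sigma$ and $\Omega$. We then state the main result: for $n\ge p\ge3$, and under a regularity condition also for $2\le n<p$, an estimator that is admissible for all of them is linear or additive. The two subsequent sections provide its ingredients, an analyticity property and an explicit reduction of the mean squared error. Next we show that consistency leaves only the linear estimators. Finally, Bayesian constructions show that both types occur, and that the pair $(\Sigma,\Omega)$ alone does not force linearity. All proofs are in the Supplementary Material that follows the conclusion.

## 2 The estimands

Throughout, $p\ge3$ and $n\ge2$. Estimators $\widehat\Sigma$ are measurable, positive definite functions of the data, and $\widehat\Omega=\widehat\Sigma^{-1}$.

Let $\mathcal V\subseteq\mathbb R^p$ be a subspace of dimension $q$. Choose an orthonormal basis whose last $q$ vectors span $\mathcal V$, and partition matrices accordingly. The *partial inverse* of $\Sigma$ is the triple $\vartheta_{\mathcal V}(\Sigma)=(\Theta,B,\Gamma)$ with

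$$
\begin{aligned}
\Theta&=\Sigma_{11}^{-1}=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21},\\
B&=\Sigma_{11}^{-1}\Sigma_{12}=-\Omega_{12}\Omega_{22}^{-1},\\
\Gamma&=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}=\Omega_{22}^{-1}.
\end{aligned}\tag{1}
$$

Up to signs this is the output of the sweep operator (Dempster 1969; Wermuth et al. 2006). Each $\vartheta_{\mathcal V}$ is a one-to-one parametrization of the model.

*Example 1* For $\mathcal V=\mathbb R^p$ the partial inverse is $\Sigma$, and for $\mathcal V=\{0\}$ it is $\Omega$. If $\mathcal V$ is the last coordinate axis, $B$ and $\Gamma$ are the coefficients and residual variance of the regression of the last variate on the others. The matrix $\Theta$ is then the precision matrix of the regressors.

The mean squared error (MSE) of an estimator of a matrix, or a tuple of matrices, is the expected sum of squared errors of all entries. Fixed positive weights on the three blocks of (1) would change none of the arguments. An estimator is *admissible* if its MSE is finite for every $\Sigma$, and no estimator has an MSE that is nowhere larger and somewhere smaller. We call $\widehat\Sigma$ *completely admissible* if $\vartheta_{\mathcal V}(\widehat\Sigma)$ is admissible for $\vartheta_{\mathcal V}(\Sigma)$ for every subspace $\mathcal V$.

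## 3 The estimators

Let $Y$ be the $n\times p$ data matrix, $r=\min(n,p)$ and $X=\frac12Y^\top Y=\frac n2S$. Almost surely $Y$ lies in the open set $\mathcal Y$ of matrices of rank $r$. Then $X$ and $S$ lie in the connected manifold $\mathcal X$ of nonnegative definite matrices of rank $r$. Write $\partial_{ij}=\partial/\partial Y_{ij}$. Estimators that agree almost everywhere are identified.

An estimator is *linear* if $\widehat\Sigma=aS+T$ for non-random $a\ge0$ and $T\succeq0$. It is *additive* if it is a real analytic function of $S\in\mathcal X$ and

$$
\partial_{ij}\widehat\Omega_{kl}\ \text{ is symmetric in }(j,k,l)\ \text{ for every observation } i. \tag{2}
$$

The name refers to the basic example $\widehat\Omega=\sum_jf_j(u_j^\top Su_j)\,u_ju_j^\top$, with analytic $f_j$ and fixed vectors $u_j$. Each summand uses a one-dimensional projection of the data. Diagonal estimators that treat each variate separately are of this form.

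**Theorem 1** *Let $p\ge3$ and $n\ge2$. If $n<p$, assume that $\widehat\Sigma$ is a function of $S$ that is either real analytic on $\mathcal X$ or orthogonally equivariant, i.e. $\widehat\Sigma(OSO^\top)=O\widehat\Sigma(S)O^\top$ for all orthogonal $O$. Suppose that $\widehat\Omega$ is admissible for $\Omega$, and that $\vartheta_{\mathcal V}(\widehat\Sigma)$ is admissible for every one-dimensional $\mathcal V$. Then $\widehat\Sigma$ is linear or additive.*

The admissibility hypotheses hold in particular for completely admissible estimators. For $n\ge p$ the theorem covers any penalty, any target and any data-driven choice of either. Finitely many lines $\mathcal V$ suffice, namely any collection on which no nonzero quartic form vanishes.

For equivariant estimators one line suffices, and the additive type can be made explicit.

**Corollary 2** *Let $p\ge3$, $n\ge2$, and let $\widehat\Sigma$ be an orthogonally equivariant function of $S$. Suppose that $\widehat\Omega$ is admissible, and that $\vartheta_{\mathcal V}(\widehat\Sigma)$ is admissible for the last coordinate axis $\mathcal V$. Then either $\widehat\Sigma=aS+\alpha I$ with non-random $a,\alpha\ge0$, or the restriction of $\widehat\Omega$ to the range of $S$ equals*

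$$
\int f(u^\top Su)\,uu^\top\,du
$$

*for a fixed function $f$. Here $du$ is the uniform distribution on the unit sphere of that range.*

If the estimator is also scale equivariant, then $\alpha=0$ in the first case and $f(s)=c/s$ in the second. Every other orthogonally and scale equivariant function of $S$ fails to be admissible in at least one of these two parametrizations.

## 4 Analytic properties

Admissibility for $\Omega$ alone implies much regularity. For an $r$-dimensional subspace $\mathcal R$, let $\mathcal X_{\mathcal R}$ be the set of matrices in $\mathcal X$ with range $\mathcal R$. It is a copy of the cone of positive definite $r\times r$ matrices. A *Laplace transform* on it is a finite function $X\mapsto\int e^{-\operatorname{tr}(WX)}\mu(dW)$, with $\mu$ a nonzero positive measure on the nonnegative definite $r\times r$ matrices.

We identify an $n\times p$ matrix field $Z$ on $\mathcal Y$ with the differential form $\sum_{i,j}Z_{ij}\,dY_{ij}$. It is closed if and only if it is locally a gradient.

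**Proposition 3** *Let $\widehat\Omega$ be admissible for $\Omega$. If $n<p$, assume it is equivariant or analytic as in Theorem 1. Then $\widehat\Omega=P(X)$ for a positive definite, real analytic function $P$ on $\mathcal X$. Moreover:*

(i) *There are finitely supported measures $\pi_N$, with posterior means $P_N$ and marginals $m_N(X)=\int|\Omega|^{n/2}e^{-\operatorname{tr}(\Omega X)}\pi_N(d\Omega)\ge e^{-\operatorname{tr}X}$, such that $\int\|P_N-P\|_F^2\,m_N\,dY\to0$.*

(ii) *The form $YP=\operatorname{tr}(P\,dX)$ is closed.*

(iii) *For almost every $\mathcal R$ there is a Laplace transform $m$ on $\mathcal X_{\mathcal R}$ with $d\log m=-\operatorname{tr}(P\,dX)$. For every $u\in\mathbb R^p\setminus\{0\}$, the function $m\,u^\top Pu$ is a Laplace transform too.*

Part (i) is the necessary condition of Stein (1955). The passage to Laplace transforms follows the pattern of Brown (1971).

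## 5 Mean squared error

Admissibility for a second parametrization imposes a differential equation. For $u\in\mathbb R^p$ define the $n\times p$ matrices

$$
(L_u)_{ij}=\sum_{k,l}u_ku_l\,\partial_{ij}P_{kl},\qquad (M_u)_{ij}=\sum_{k,l}u_ku_l\,\partial_{ik}P_{jl}.
$$

As $L_u=d(u^\top Pu)$, the form $M_u/(u^\top Pu)$ is closed if and only if

$$
(u^\top Pu)\,dM_u=L_u\wedge M_u. \tag{3}
$$

**Proposition 4** *Let $\widehat\Omega=P$ be smooth and positive definite on $\mathcal Y$, with $YP$ closed. Let $\mathcal V$ be spanned by the unit vector $u$, and let $\vartheta_{\mathcal V}(\widehat\Sigma)$ have finite MSE for all $\Sigma$. Suppose (3) fails at a point. Then $\widehat\Sigma$ can be modified on a ball around that point, retaining positive definiteness, such that the MSE of $\vartheta_{\mathcal V}(\widehat\Sigma)$ decreases strictly for every $\Sigma$.*

The modification is explicit. It is obtained by integration by parts, in the tradition of Stein, Haff (1979) and Brown (1988).

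Equation (3) is nonlinear in $P$, but it is a polynomial identity in $u$. It therefore extends to complex $u$. On the complex cone $u^\top Pu=0$ its left-hand side vanishes, which leaves an algebraic condition on the first derivatives of $P$. The proof of Theorem 1 solves this condition.

## 6 Consistency

We now keep $p$ fixed and let $n$ tend to infinity, as do van Wieringen and Leday (2024).

**Theorem 5** *Let $p\ge3$.*

(i) *If $n\ge p$, every additive estimator satisfies $\max_{\|S-I\|_F\le1/2}\|\widehat\Omega(S)-S^{-1}\|_F\ge1/12$.*

(ii) *Let $\widehat\Sigma_n$ converge in probability to $\Sigma$, for every $\Sigma$. Suppose that for all large $n$ it is completely admissible, or merely satisfies the admissibility hypotheses of Theorem 1. Then, for all large $n$,*

$$
\widehat\Sigma_n=a_nS+T_n
$$

*with non-random $a_n\to1$ and $T_n\to0$.*

By the next section, $(nS+I)/(n+p)$ is completely admissible, and it is clearly consistent. The two requirements are thus compatible, and together they force linear shrinkage with non-random weight and target. Penalized estimators and data-driven shrinkage estimators meet both only if they eventually reduce to this form.

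## 7 Bayesian interpretation

Both types in Theorem 1 occur. The estimators below are posterior means in each parametrization, under a prior that depends on the parametrization.

**Proposition 6** *Let $p\ge3$, $n\ge2$ and $T\succ0$. The following estimators are completely admissible:*

(i) *the linear estimator $\widehat\Sigma=aS+T$ with $0\le a<n/(n+p-1)$;*

(ii) *the additive estimator $\widehat\Omega=T+\int xx^\top e^{-nx^\top Sx/2}\Lambda(dx)$, with $\Lambda$ a finite measure of bounded support on $\mathbb R^p$.*

One may wonder whether the intermediate partial inverses are needed in Theorem 5. They are.

**Theorem 7** *Let $p\ge3$, $n\ge2$, and let $\nu\ge n+p$ be an integer. Let $\rho$ be an even, continuous function on $\mathbb R^p$ with $\rho(0)>0$ and $0\le\rho(x)\le Ce^{-c\|x\|^2}$ for some $c,C>0$. Define*

$$
\widehat\Omega=\nu\,\frac{\int xx^\top e^{-nx^\top Sx/2}\rho(x)\,dx}{\int e^{-nx^\top Sx/2}\rho(x)\,dx}. \tag{4}
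$$

(i) *$\widehat\Omega$ is admissible for $\Omega$, and $\widehat\Sigma=\widehat\Omega^{-1}$ is admissible for $\Sigma$. More generally, for every $\mathcal V$ the plug-in estimators of the pairs $(\Theta,B)$ and $(B,\Gamma)$ are admissible.*

(ii) *For fixed $p$ and $\rho$, the estimator is consistent if $\nu/n\to1$.*

(iii) *For $n\ge p$ it is linear only if $\rho$ is proportional to a normal density.*

*Example 2* Take $\rho(x)=\sum_jc_je^{-x^\top\Psi_jx/2}$, with finitely many $c_j>0$ and $\Psi_j\succ0$. Then (4) is a multi-target ridge precision estimator with data-driven weights:

$$
\widehat\Omega=\nu\sum_jw_j\,(nS+\Psi_j)^{-1},\qquad w_j=\frac{c_j|nS+\Psi_j|^{-1/2}}{\sum_kc_k|nS+\Psi_k|^{-1/2}}.
$$

It is admissible for the precision matrix and its inverse is admissible for the covariance matrix, also if $p>n$.

Proposition 6(i) uses the generalized inverse Wishart priors of Brown et al. (1994). The other two constructions rest on known formulas for expected minors of sums of random rank-one matrices. These go back to van der Vaart (1965) and underlie volume sampling (Dereziński et al. 2020, 2022). The observation added here is that the normal likelihood preserves the structure of such sums, so that the formulas apply to every posterior.

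## 8 Conclusion

The first contribution of this work answers the question which estimator can be inverted freely without loss of admissibility. For $p\ge3$ a completely admissible estimator is linear or additive. This holds without further assumptions if $n\ge p$, and for equivariant or analytic estimators if $2\le n<p$. Among consistent estimators in fixed dimension, only the linear ridge estimator remains for large $n$.

The second contribution is the family (4). It shows that nonlinear, data-weighted shrinkage is compatible with admissibility for both the covariance and the precision matrix.

We have not determined exactly which linear and additive estimators are completely admissible, as Proposition 6 gives sufficient conditions only. Nor have we classified the estimators that are admissible for $\Sigma$ and $\Omega$ alone. Finally, the improvement in Proposition 4 holds for every $\Sigma$ but may be numerically small.

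## Supplementary Material

We write $\nabla_{jk}$ for the derivative with respect to a symmetric matrix $X$, normalized by $\nabla_{jk}\operatorname{tr}(WX)=W_{jk}$ for symmetric $W$.

### Proof of Proposition 3

Let $\mathcal E(\Omega,\delta)$ be the MSE of an estimator $\delta$. Regard $\delta$ as an element of the $L^2$ space of the law with $\Omega=I$. Each $\mathcal E(\Omega,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous. Hence it is weakly lower semicontinuous.

The set $\{\delta:\mathcal E(I,\delta)\le\mathcal E(I,\widehat\Omega)-1/N\}$ is weakly compact. By admissibility, none of its elements satisfies $\mathcal E(\Omega,\delta)\le\mathcal E(\Omega,\widehat\Omega)+\varepsilon$ for all $\Omega$ and all $\varepsilon>0$. By compactness, finitely many of these constraints, at $\Omega_1,\dots,\Omega_J$ and with one $\varepsilon>0$, already exclude the whole set.

The estimator $\widehat\Omega$ satisfies these constraints strictly. Lagrange duality therefore gives $\lambda_j\ge0$ such that, for all $\delta$,

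$$
\mathcal E(I,\delta)+\sum_j\lambda_j\big[\mathcal E(\Omega_j,\delta)-\mathcal E(\Omega_j,\widehat\Omega)-\varepsilon\big]\ge\mathcal E(I,\widehat\Omega)-1/N .
$$

Let $\pi_N$ put mass $1$ at $I$ and mass $\lambda_j$ at $\Omega_j$, and take $\delta=P_N$. The excess Bayes risk of $\widehat\Omega$, which equals $(2\pi)^{-np/2}\int\|P_N-\widehat\Omega\|_F^2\,m_N\,dY$, is then at most $1/N$. This proves (i). Along a subsequence $P_N\to\widehat\Omega$ almost everywhere, so $\widehat\Omega$ is a function $P$ of $X$.

By Fubini's theorem, for almost every $\mathcal R$ the convergence holds almost everywhere on $\mathcal X_{\mathcal R}$. Fix such an $\mathcal R$. The function $\log m_N$ is convex with differential $-\operatorname{tr}(P_N\,dX)$, so

$$
|\log m_N(X)-\log m_N(X')|\le\max\{\|P_N(X)\|_F,\|P_N(X')\|_F\}\,\|X-X'\|_F .
$$

Normalize $m_N$ to equal one at a point of convergence. Then $m_N$, $1/m_N$ and $m_N\,u^\top P_Nu$ are bounded in $N$ at every point of convergence. These functions are monotone in the Loewner order, so they are bounded at every point of $\mathcal X_{\mathcal R}$.

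A pointwise bounded sequence of Laplace transforms has a subsequence that converges locally uniformly, with all derivatives, to a Laplace transform or to zero. Indeed, take a vague limit of the measures and control their tails at $X$ by the bound at $X/2$. The limit $m$ of $m_N$ is positive. The limit of $m_N\,u^\top P_Nu$ equals $m\,u^\top Pu>0$ almost everywhere. This proves (iii), and shows that $P$ has an analytic, positive definite version on $\mathcal X_{\mathcal R}$.

If $n\ge p$, then $\mathcal X_{\mathcal R}=\mathcal X$. If $P$ is equivariant, its analytic version on one $\mathcal X_{\mathcal R}$ is equivariant under the stabilizer of $\mathcal R$, and rotation extends it analytically to $\mathcal X$. In the remaining case analyticity is assumed.

Finally, the exact forms $YP_N=-d\log m_N$ converge to $YP$ locally in $L^2$. This gives (ii). ∎

### Proof of Proposition 4

Rotate so that $u=e_p$. Write $\vartheta=(\Theta,B,\Gamma)$ and $\delta=\vartheta_{\mathcal V}(\widehat\Sigma)$. By (1),

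$$
\Omega\,U(\vartheta)=V(\vartheta),\qquad U=\begin{pmatrix}I&0\\B^\top&\Gamma\end{pmatrix},\qquad V=\begin{pmatrix}\Theta&-B\\0&1\end{pmatrix}.
$$

For a smooth $n\times p$ field $\Phi$ with compact support in $\mathcal Y$, put

$$
A(Y,\vartheta)=\sum_{i,j}\Big[\Phi_{ij}(YV)_{ij}-\sum_kU_{kj}\,\partial_{ik}\Phi_{ij}\Big].
$$

Gaussian integration by parts gives $\mathbb E\,\partial_{ik}\Phi_{ij}=\mathbb E[(Y\Omega)_{ik}\Phi_{ij}]$. Hence $\mathbb EA(Y,\vartheta)=0$ at the true $\vartheta$.

The function $A$ is affine in $\vartheta$. Its gradient $g(Y)$ is linear in $\Phi$ and the first derivatives of $\Phi$. Consequently, for every $\Sigma$,

$$
\mathbb E\langle g,\delta-\vartheta\rangle=\mathbb EA(Y,\delta(Y)). \tag{5}
$$

Let $\widehat U=U(\delta)$, $Z=\Phi\widehat U^\top$ and $W_{ij}=\partial_{ip}\widehat U_{pj}$. The product rule and $V(\delta)\widehat U^{-1}=P$ give

$$
A(Y,\delta)=\sum_{i,j}(\xi_{ij}-\partial_{ij})Z_{ij},\qquad \xi=YP+W\widehat U^{-1}.
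$$

The last row of $\widehat U^{-1}$ is that of $P$, and its other rows are constant. Row $i$ of $W\widehat U^{-1}$ is therefore

$$
-e_p^\top\widehat U\,\partial_{ip}(\widehat U^{-1})=-e_p^\top\partial_{ip}P/P_{pp}.
$$

Thus $\xi=YP-M_u/(u^\top Pu)$.

If (3) fails, $\xi$ is not closed. There are then two coordinates $s,t$ of $Y$ and a ball on which $\kappa=\partial_s\xi_t-\partial_t\xi_s$ does not vanish. The operators $D_s=\partial_s-\xi_s$ and $D_t=\partial_t-\xi_t$ have commutator $-\kappa$.

Take a smooth $\chi\not\equiv0$ with compact support in the ball. Set $h=\chi^4/\kappa$, $Z_s=D_th$, $Z_t=-D_sh$, and all other entries of $Z$ equal to zero. This defines $\Phi=Z(\widehat U^\top)^{-1}$, and gives $A(Y,\delta)=\kappa h=\chi^4$. As $g$ involves at most two derivatives of $h$, we have $\|g\|\le c\chi^2$ for a constant $c$. By (5),

$$
\mathbb E\|\delta-\varepsilon g-\vartheta\|^2-\mathbb E\|\delta-\vartheta\|^2\le-(2\varepsilon-c^2\varepsilon^2)\,\mathbb E\chi^4 .
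$$

For $0<\varepsilon<2/c^2$ this is negative for every $\Sigma$. For small $\varepsilon$ the first and third blocks of $\delta-\varepsilon g$ remain positive definite, so it is the partial inverse of a positive definite matrix. ∎

### Proof of Theorem 1

By Propositions 3 and 4, identity (3) holds on $\mathcal Y$ for all unit vectors $u$. Both sides are quartic forms in $u$, so it holds for all $u\in\mathbb C^p$.

Put $K_u=L_u-M_u$ and $F(u)=L_uu=M_uu$. Then $K_uu=0$, and the cubic map $F$ has Jacobian matrix $L_u+2M_u$.

*Step 1: two degenerate cases.* Suppose $K_u=0$ for all $u$ and $Y$. Then $3L_u$ is the Jacobian of $F$. So $6\,\partial_{ij}P_{kl}=\partial^3F_i/\partial u_j\partial u_k\partial u_l$, and the estimator is additive.

Suppose instead that $F(u)=0$ for all $u$ and $Y$. We show that $P$ is constant, so that the estimator is linear.

Expand $u^\top Pu$ in an increment $z$ of one observation. The term of degree $k$ is a polynomial of bidegree $(k,2)$ in $(z,u)$, annihilated by $\sum_ju_j\,\partial/\partial z_j$. This operator and $\sum_jz_j\,\partial/\partial u_j$ generate a representation of $\mathfrak{sl}_2$ on the forms of degree $k+2$. In it a nonzero such term is a highest weight vector of weight $2-k$, so $k\le2$. Hence $P$ is a polynomial in $Y$ on a connected component of $\mathcal Y$. There are two components only if $n=p$. They are exchanged by a sign change of one observation, which leaves $P$ unchanged.

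Take $\mathcal R$ as in Proposition 3(iii), $Y$ with row space $\mathcal R$, and $y=Y^\top c\in\mathcal R$. Then $c^\top F(y)$ is the derivative of $y^\top Py$ in the direction $dX=yy^\top$. It equals minus the variance of $y^\top Wy$ under $e^{-\operatorname{tr}(WX)}\mu(dW)/m(X)$, where $\mu$ represents $m$. All these variances vanish, so $\mu$ is a point mass and $\log m$ is affine.

By (iii), $u^\top Pu$ is then log-convex on $\mathcal X_{\mathcal R}$. The convex function $t\mapsto\log u^\top P(tX)u$ grows at most logarithmically, so it is nonincreasing. A positive, nonincreasing polynomial in $\sqrt t$ is constant. Thus $P$ equals the constant term of the polynomial for almost every $Y$, and hence for every $Y$.

*Step 2: the algebraic condition.* Outside these two cases, analyticity provides a ball in $\mathcal Y$ at each point of which neither $u\mapsto K_u$ nor $F$ vanishes identically. Fix $Y$ in this ball. Put $Q(u)=u^\top Pu$ and $\mathcal Q=\{u\in\mathbb C^p:Q(u)=0\}$.

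As $p\ge3$, the polynomial $Q$ is irreducible. Any polynomial is therefore either divisible by $Q$ or nonzero on a Zariski open, dense subset of $\mathcal Q$. By (3), $L_u$ and $M_u$ span at most a line for $u\in\mathcal Q$.

If $K_u$ vanished on $\mathcal Q$, then $K_u=Q(u)K$ for a constant matrix $K$, and $K_uu=0$ would force $K=0$. So $K_u\ne0$ on a dense subset of $\mathcal Q$. There $L_u$ is a multiple of $K_u$, whence $F(u)=L_uu=0$.

It follows that $F=Q\,b$ for a nonzero linear map $b$. Differentiation gives

$$
L_u+2M_u=2\,b(u)(Pu)^\top\qquad\text{for }u\in\mathcal Q .
$$

The right-hand side is nonzero on a dense subset of $\mathcal Q$, where $L_u$ must be a multiple of it. Hence each row $l_i(u)$ of $L_u$, written as a column, satisfies $l_i\wedge Pu=0$ on $\mathcal Q$. Write $l_i\wedge Pu=Q\,\zeta_i$, with $\zeta_i$ a bivector that is linear in $u$. Then $\zeta_i\wedge Pu=0$.

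The entries of $Pu$ are independent linear forms. By exactness of the Koszul complex (Eisenbud 1995, Chapter 17), a polynomial $k$-vector with $k<p$ whose wedge product with $Pu$ vanishes is itself the wedge product of a polynomial $(k-1)$-vector with $Pu$. With $k=2$ this gives $\zeta_i=h_i\wedge Pu$ for a constant vector $h_i$. With $k=1$, applied to $l_i-Qh_i$, it gives

$$
l_i(u)=Q(u)\,h_i+g_i(u)\,Pu
$$

for a linear form $g_i$. These divisions can all be carried out over the reals.

As $P$ is invariant under $Y\mapsto OY$ for orthogonal $O$, the matrix $L_uY^\top$ is symmetric. That is,

$$
Q(u)\,(h_i^\top Y_j-h_j^\top Y_i)+g_i(u)\,Y_j^\top Pu-g_j(u)\,Y_i^\top Pu=0 .
$$

Since $p\ge3$, some real $u\ne0$ satisfies $Y_i^\top Pu=Y_j^\top Pu=0$. The constant in the first term is therefore zero. Two of the linear forms $Y_i^\top Pu$ are independent, so unique factorization yields a scalar $\beta$ with $g_i(u)=-\beta\,Y_i^\top Pu$ for all $i$.

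With $\eta=-\sum_ih_i^\top dY_i$, we have shown that $dP=-\beta P\,dX\,P-\eta P$. Equivalently,

$$
d\widehat\Sigma=\beta\,dX+\eta\,\widehat\Sigma. \tag{6}
$$

*Step 3: integration.* The range of $dX$ has dimension $rp-r(r-1)/2\ge5$. Hence (6) determines $\beta$ and $\eta$ uniquely, and they are analytic on the ball. The exterior derivative of (6) is

$$
(d\beta-\beta\eta)\wedge dX+(d\eta)\,\widehat\Sigma=0 .
$$

For a dense set of pairs of directions $(H_1,H_2)$, the matrices $dX(H_1)$, $dX(H_2)$ and $\widehat\Sigma$ are linearly independent. Evaluation at these pairs shows that $d\eta=0$ and $d\beta=\beta\eta$. Thus $\eta=d\log w$ and $\beta=aw$, for a positive function $w$ and a constant $a$. Now (6) reads $d(\widehat\Sigma/w)=a\,dX$, so that

$$
\widehat\Sigma=w\,(aX+T) \tag{7}
$$

on the ball, with $T$ constant.

By analytic continuation, $aX+T=v\widehat\Sigma$ on all of $\mathcal X$, where $v=\operatorname{tr}[(aX+T)P]/p$. The function $v$ vanishes only where $aX+T=0$, which is at most one point. By connectedness $v>0$ elsewhere. Letting $X$ tend to zero and to infinity along a ray gives $T\succeq0$ and $a\ge0$. This also excludes the exceptional point. So (7) holds on $\mathcal X$, with $w>0$ analytic.

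Let $R=(aX+T)^{-1}$. Put $\varphi=a^{-1}\log|aX+T|$ if $a>0$, and $\varphi=\operatorname{tr}(T^{-1}X)$ if $a=0$. Then $d\varphi=YR\neq0$. Since $YP=w^{-1}d\varphi$ is closed, $d\log w=\gamma\,d\varphi$ for some function $\gamma$. Hence

$$
dP=-w\,[\gamma\operatorname{tr}(P\,dX)\,P+a\,P\,dX\,P]. \tag{8}
$$

Substitution in the definitions gives

$$
\begin{aligned}
wL_u&=-\gamma\,(u^\top Ru)\,YR-a\,YRuu^\top R,\\
wM_u&=-\tfrac a2(u^\top Ru)\,YR-(\gamma+\tfrac a2)\,YRuu^\top R.
\end{aligned}
$$

For real $u\ne0$ it follows that

$$
\frac{K_u}{u^\top Pu}=\Big(\frac a2-\gamma\Big)YR_u,\qquad R_u=R-\frac{Ruu^\top R}{u^\top Ru}.
$$

The left-hand side is closed by (3). The matrix $R_u$ is the inverse of the compression of $aX+T$ to $u^\perp$, extended by zero. So $YR_u$ is closed for the same reason as $YR$. It is nonzero because $r\ge2$.

Therefore the $n\times p$ matrix $d\gamma$ is a multiple of $YR_u$, and it annihilates $u$. As $u$ is arbitrary, $\gamma$ is constant, and $w=ce^{\gamma\varphi}$.

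If $\gamma=0$, then (7) is linear and the proof is complete. Otherwise put $m_0=\exp\{1/(\gamma w)\}$, which satisfies $d\log m_0=-\operatorname{tr}(P\,dX)$.

*Step 4: exclusion of $\gamma>0$.* In this case $m_0\ge1$. Write $Y=\sqrt t\,Z$ with $\|Z\|_F=1$, so that $dY\propto t^{np/2-1}dt\,dZ$. With $m_N$ from Proposition 3(i), put $f_N(t,Z)=(m_N/m_0)^{1/2}$. Then $f_N\to0$ as $t\to\infty$, and $|\partial f_N/\partial t|\le m_N^{1/2}\|P_N-P\|_F$. By the Cauchy–Schwarz inequality,

$$
f_N(1,Z)^2\le\int_1^\infty t^{1-np/2}\,dt\ \int_1^\infty\|P_N-P\|_F^2\,m_N\,t^{np/2-1}\,dt .
$$

The first integral is finite as $np\ge6$. Proposition 3(i) thus gives $\int f_N(1,Z)^2\,dZ\to0$. This contradicts $f_N^2\ge e^{-\operatorname{tr}X}/m_0$.

*Step 5: exclusion of $\gamma<0$.* Take $\mathcal R$ as in Proposition 3(iii), so that $m_0$ is the Laplace transform of a measure $\mu$ on $\mathcal X_{\mathcal R}$. If $a=0$, then $\log m_0=e^{-\gamma\varphi}/(c\gamma)$ is strictly concave along rays. This contradicts log-convexity.

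Let $a>0$. Choose coordinates in which $\mathcal R$ is spanned by the first $r$ axes, and regard $X$ as an $r\times r$ matrix. The leading $r\times r$ block of $R$ is $(aX+T')^{-1}$. Here $T'\succeq0$ is the Schur complement of the trailing block of $T$, with $T'=T$ if $r=p$. Moreover, $w\propto|aX+T'|^{\gamma/a}$. By (8),

$$
\begin{aligned}
\int(W_{11}W_{22}-W_{12}^2)\,e^{-\operatorname{tr}(WX)}\mu(dW)&=(\nabla_{11}\nabla_{22}-\nabla_{12}^2)\,m_0\\
&=m_0\,\big[1+(\gamma-\tfrac a2)w\big]\,(P_{11}P_{22}-P_{12}^2).
\end{aligned}
$$

Testing positivity with a minor is a device familiar from the theory of Wishart distributions (Shanbhag 1988).

Restrict to the line $aX+T'=t(aI+T')$. For $t\ge1$ the left-hand side is the Laplace transform in $t$ of a positive measure. The right-hand side extends analytically to all $t>0$. The Laplace transform of a positive measure is singular at its abscissa of convergence (Widder 1941, Chapter II, Theorem 5b). The integral therefore converges, and the identity holds, for all $t>0$.

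But $w\propto t^{r\gamma/a}\to\infty$ as $t\downarrow0$, so the right-hand side becomes negative. This is a contradiction. ∎

### Proof of Corollary 2

By equivariance, admissibility for one line implies admissibility for all lines, so Theorem 1 applies. In the linear case equivariance forces $T=\alpha I$.

In the additive case work on $\mathcal X_{\mathcal R}$, with $m$ from Proposition 3(iii). For $y=Y^\top c$ and $v$ in $\mathcal R$, the direction $dY=cv^\top$ corresponds to $dX=\frac12(yv^\top+vy^\top)$. So (2) implies that

$$
\nabla_{ij}P_{kl}\ \text{ is symmetric in all four indices on }\mathcal X_{\mathcal R}, \tag{9}
$$

where the indices refer to an orthonormal basis of $\mathcal R$. Consequently the $k$-th derivative of $\log m$ is a fully symmetric tensor of order $2k$. At $X=I_r$ this tensor is orthogonally invariant, and hence a multiple of $\int u^{\otimes2k}du$. The multiple is determined by the $k$-th derivative of $g(s)=\log m(sI_r)$ at $s=1$.

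The analytic functions $\log m(X)$ and $\int g(u^\top Xu)\,du$ thus have the same Taylor series at $I_r$, so they coincide. Differentiation gives the claim with $f(s)=-g'(ns/2)$. Equivariance extends it to every $\mathcal R$. ∎

### Proof of Theorem 5

(i) Let $S=\operatorname{diag}(Z,I_{p-2})$, with $Z$ in the ball $\mathcal B=\{\|Z-I_2\|_F\le\frac12\}$ of the three-dimensional space of symmetric $2\times2$ matrices. Let $G(Z)$ be the adjugate of the leading $2\times2$ block of $\widehat\Omega$. Its divergence is proportional to $\nabla_{11}P_{22}+\nabla_{22}P_{11}-2\nabla_{12}P_{12}$. This vanishes by (9), whose derivation used only (2).

The adjugate of $Z^{-1}$ is $Z/|Z|$, with divergence $1/|Z|\ge\frac12$ on $\mathcal B$. The flux of $Z/|Z|-G$ through the boundary of $\mathcal B$ is therefore at least $\frac12\operatorname{vol}(\mathcal B)$. The boundary has area $6\operatorname{vol}(\mathcal B)$, so this field has norm at least $1/12$ somewhere. The adjugate of $2\times2$ matrices is a linear isometry, which gives the claim.

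(ii) For large $n$, Proposition 3 shows that $-\widehat\Omega_n(S)$ is the gradient of a convex function. We claim that $\widehat\Omega_n(S)\to S^{-1}$ locally uniformly.

Let $Z_n\to Z\succ0$, let $H$ be symmetric, and let $t>0$ be small. Consistency at $\Sigma=Z+tH$ provides non-random $S_n\to Z+tH$ with $\widehat\Omega_n(S_n)\to(Z+tH)^{-1}$. By convexity,

$$
\operatorname{tr}\{[\widehat\Omega_n(Z_n)-\widehat\Omega_n(S_n)](S_n-Z_n)\}\ge0 .
$$

If $\widehat\Omega_n(Z_n)$ were unbounded, normalization would give a limit point $G\neq0$ with $\operatorname{tr}(GH)\ge0$ for all $H$, which is impossible. So the sequence is bounded. Each of its limit points $G$ satisfies $\operatorname{tr}\{[G-(Z+tH)^{-1}]H\}\ge0$. Letting $t\downarrow0$ gives $G=Z^{-1}$, which proves the claim.

By (i), $\widehat\Sigma_n$ is not additive for large $n$. By Theorem 1 it is linear. Convergence at $S=I$ and $S=2I$ gives $a_n\to1$ and $T_n\to0$. ∎

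### Proof of Proposition 6

Suppose the estimand has a finite second moment under a proper prior. Its posterior mean is then the almost everywhere unique Bayes rule, and it is admissible provided its MSE is finite for all $\Sigma$. Finiteness of the MSE is clear here, as the estimators grow at most polynomially in $Y$.

(i) For $a=0$ the estimator is the only one with zero MSE at $\Sigma=T$. For $a>0$ write $a=n/(n+\nu)$ with $\nu>p-1\ge2$, and put $\Psi=(n+\nu)T$. Take $\Theta$ independent of $(B,\Gamma)$, with:

- $\Theta$ Wishart, with $\nu$ degrees of freedom and scale $\Psi_{11}^{-1}$;
- $\Gamma$ inverse Wishart, with $\nu+q+1$ degrees of freedom and scale $\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12}$;
- $B$ given $\Gamma$ matrix normal, with mean $\Psi_{11}^{-1}\Psi_{12}$, row covariance $\Psi_{11}^{-1}$ and column covariance $\Gamma$.

This prior is proper, and it has finite second moments because $\nu>2$. Its mean is $\vartheta_{\mathcal V}(\Psi/\nu)$. The likelihood factors into a marginal and a regression part, and the prior is conjugate to each. The posterior has the same form, with $(\nu,\Psi)$ replaced by $(\nu+n,\Psi+nS)$. The posterior mean is thus $\vartheta_{\mathcal V}(aS+T)$.

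(ii) By (1) and Cramer's rule, each entry of $\Theta$, $B$ and $\Gamma$ has the form $J(\Omega)/|\Omega_{22}|$. Here $J$ is a signed minor, of order $q+1$, $q$ and $q-1$ respectively. A minor is affine along rank-one directions, so Taylor's formula reads

$$
J\Big(T+\sum_ix_ix_i^\top\Big)=\sum_{k\ge0}\frac1{k!}\sum_{i_1,\dots,i_k\text{ distinct}}D^kJ(T)\big[x_{i_1}x_{i_1}^\top,\dots,x_{i_k}x_{i_k}^\top\big]. \tag{10}
$$

Let the $x_i$ form a Poisson process with intensity $\Lambda$, and let $\mu$ be the law of $\Omega=T+\sum_ix_ix_i^\top$. Take the prior proportional to $|\Omega_{22}|\,|\Omega|^{-n/2}\mu(d\Omega)$. It is proper and gives (1) finite second moments, because $\Omega\succeq T$ and $\mu$ has all moments.

The posterior is proportional to $|\Omega_{22}|\,e^{-\operatorname{tr}(\Omega X)}\mu(d\Omega)$. The exponential factor turns the process into a Poisson process with intensity $e^{-x^\top Xx}\Lambda(dx)$. Under that law $\mathbb E\Omega=\widehat\Omega$. The factorial moment measures of a Poisson process are powers of its intensity, so (10) gives $\mathbb EJ(\Omega)=J(\widehat\Omega)$ for every minor. The posterior mean of $J(\Omega)/|\Omega_{22}|$ is therefore $J(\widehat\Omega)/|\widehat\Omega_{22}|$. ∎

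### Proof of Theorem 7

(i) Put $\ell=\nu+q$ for the pair $(\Theta,B)$, with $q<p$. Put $\ell=\nu+q-1$ for the pair $(B,\Gamma)$, with $q\geq1$. Let $\mu$ be the law of $\sum_{i=1}^\ell x_ix_i^\top$, with the $x_i$ independent and of density proportional to $\rho$. Take the prior proportional to $|\Omega_{22}|\,|\Omega|^{-n/2}\mu(d\Omega)$.

By the bound on $\rho$, this measure is at most a constant times $|\Omega_{22}|$ times a Wishart law with $\ell-n\ge p$ degrees of freedom. Under the normalized majorant, $\Theta$ is Wishart and $B$ given $\Gamma$ is normal with covariance linear in $\Gamma$. The matrix $\Gamma$ is inverse Wishart with $\ell-n+2\ge q+4$ degrees of freedom. So the prior is proper and (1) has finite second moments.

The factor $e^{-\operatorname{tr}(\Omega X)}$ leaves the $x_i$ independent, with density proportional to $e^{-x^\top Xx}\rho(x)$. By (4), their second moment matrix is then $\widehat\Omega/\nu$. For a minor of order $j$, formula (10) with $T=0$ gives

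$$
\mathbb EJ(\Omega)=\frac{\ell!}{(\ell-j)!}\,\nu^{-j}J(\widehat\Omega).
$$

The posterior means of $\Theta$, $B$ and $\Gamma$ are thus their plug-in estimators multiplied by

$$
\frac{\ell-q}{\nu},\qquad1,\qquad\frac{\nu}{\ell-q+1},
$$

respectively. With the chosen $\ell$, both factors of the pair in question equal one.

The Bayes risk is finite, so the MSE is finite at almost every point of the prior. As $\rho(0)>0$, the prior charges $\{\Omega':\Omega'\preceq\Omega\}$ for every $\Omega\succ0$. The density of the data under $\Omega$ is bounded by a multiple of that under such an $\Omega'$. Hence the MSE is finite everywhere, and the pair is admissible. The cases $q=0$ and $q=p$ give the statements on $\Omega$ and $\Sigma$.

(ii) Substitute $x=z/\sqrt n$ in (4). Dominated convergence gives $(n/\nu)\widehat\Omega(S)\to S^{-1}$, locally uniformly in $S\succ0$. Consistency follows from that of $S$.

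(iii) Suppose $\widehat\Sigma=aS+T$. Letting $S\to0$ shows that $T\succ0$. Taking $S=tI$ with $t\to\infty$, and rescaling as in (ii), shows that $a=n/\nu$. Hence (4) coincides with the estimator obtained from $\rho_0(x)=e^{-\nu x^\top Tx/2}$.

Now (4) is the gradient in $X$ of $-\nu\log\int e^{-x^\top Xx}\rho(x)\,dx$. The images of $\rho$ and $\rho_0$ under $x\mapsto xx^\top$ therefore have proportional Laplace transforms. As both functions are even, $\rho$ is proportional to $\rho_0$. ∎
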